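# Optimal Mixing Times for Single-Leaf Updates of Cladograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aldous's Markov chain on $n$-leaf cladograms moves one leaf per step, and is now known to mix in order $n^2$ steps. We determine how much can be gained by changing the rule for re-attaching the leaf, assuming that each update preserves the uniform distribution and that updates are selected without looking at the tree. If they are drawn independently from a fixed distribution, order $n^2$ steps are necessary, even with non-reversible rules and auxiliary variables. If they are applied in a fixed order, order $n^{3/2}$ steps are necessary. We prove, non-constructively, that this second bound is attained by repeating a list of $O(n)$ reversible updates. Along the way we show that every permutation of the set of cladograms is a product of $O(n^{3/2})$ involutions, each moving one prescribed leaf. This order is also optimal.

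AMS subject classification: 05C05, 60C05, 60J10.

Key words and phrases. Cladogram, Markov chain Monte Carlo, mixing time, rearrangeable network, systematic scan.

## 1 Introduction

Let $\mathbf T_n$ be the set of *cladograms* on $[n]=\{1,\dots,n\}$, that is, unrooted binary trees with leaves labeled by $[n]$. Aldous [3] studied the chain on $\mathbf T_n$ in which a uniformly chosen leaf is transferred to a uniformly chosen edge, as a model for the samplers used in phylogenetics. He placed its mixing time between orders $n^2$ and $n^3$. Schweinsberg [15] proved that the relaxation time has order $n^2$, and Féray and Teyssier [9] recently proved the same for the mixing time.

So the order of magnitude for that chain is settled. But Aldous's lower bound hardly uses the re-attachment rule. It rests on reversibility, and on the fact that one move changes the macroscopic shape of the tree by $O(1/n)$. Is $n^2$ the unavoidable cost of updating one leaf at a time?

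There are reasons for doubt. Non-reversible chains on enlarged state spaces can replace diffusion by steady motion [7, 8]. For Gaussian targets, overrelaxation achieves this by applying reversible one-coordinate updates in a fixed order [1, 13]. The order matters: a recent accelerated Gibbs sampler loses its acceleration when coordinates are selected at random [17, Proposition 7]. See [10] for general comparisons between scan orders. Here we optimize over all single-leaf updates of cladograms, and find matching bounds for both random and fixed orders.

### 1.1 Model and results

Write $N=|\mathbf T_n|=(2n-5)!!$, and let $\pi_n$ be the uniform distribution. For $J\subset[n]$, let $\mathbf t-J$ be the cladogram obtained by deleting the leaves in $J$ and suppressing vertices of degree 2. A *$J$-fibre* is the set of all $\mathbf t\in\mathbf T_n$ with a given value of $\mathbf t-J$. A fibre has $2n-5$ elements if $|J|=1$, and $(2n-5)(2n-7)$ elements if $|J|=2$.

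An *update of leaf $i$* is a doubly stochastic matrix $Q$ on $\mathbf T_n$ such that
$$Q(\mathbf t,\mathbf t')=0\quad\text{unless}\quad \mathbf t-i=\mathbf t'-i .$$
The new position of $i$ may depend on the entire tree, provided that $\pi_n$ is preserved. This is the usual requirement on the components of a Monte Carlo sampler. One example is the update $H_i$ which chooses uniformly from the current $i$-fibre.

A list $Q_1,\dots,Q_p$ of updates can be used in two ways.

- A *random scan* draws an update independently at each step, from some fixed distribution on the list.
- The *systematic scan* applies $Q_1,\dots,Q_p,Q_1,\dots$ in turn.

Aldous's chain is the uniform random scan of $H_1,\dots,H_n$. For either kind of scan, let $X_s$ be the tree after $s$ single updates, and put
$$d(s)=\max_{\mathbf t}\|P(X_s\in\cdot\mid X_0=\mathbf t)-\pi_n\|_{TV},\qquad \tau=\inf\{s:d(s)\le 1/4\}.$$

**Theorem 1** *There are absolute constants $c_1,c_2\in(0,\infty)$ for which the following hold when $n$ is large.*

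*(a) Every random scan has $\tau\ge c_1n^2$.*

*(b) Every systematic scan has $\tau\ge c_1n^{3/2}$.*

*(c) There is a list of symmetric updates, with at most $c_2$ updates for each leaf, whose systematic scan has $\tau\le c_2n^{3/2}$.*

By (a) and [9], Aldous's chain is an optimal random scan up to a constant factor. Since the length of the list is unrestricted, (b) covers every deterministic sequence of updates. Both lower bounds remain true with auxiliary variables (section 2), whereas (c) uses none. In particular, the updates in (c) mix in order $n^{3/2}$ steps when taken in their given order, but need at least order $n^2$ steps when drawn at random.

We deduce (c) from a combinatorial result. A *switch at $i$* is an involution of $\mathbf T_n$, possibly the identity, which maps each $i$-fibre to itself. Its matrix is a symmetric update of leaf $i$. Every permutation preserving the $i$-fibres is a product of two switches, because every cycle is a product of two involutions of its support.

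**Theorem 2** *Let $\ell_n$ be the least $\ell$ such that every permutation of the set $\mathbf T_n$ is a product of $\ell$ switches. Then $\ell_n=\Theta(n^{3/2})$.*

For comparison, recall the rearrangeability theorem for Beneš networks [4], in the form of [5, Theorem 3]:

> **(R)** For any finite set $E$, every permutation of $E^k$ is a product of $2k-1$ permutations, each of which changes only one coordinate.

Thus a product space with $n$ coordinates needs two sweeps, while cladograms need order $\sqrt n$ sweeps. This is so even though one sweep can turn any given cladogram into any other.

The main steps of the proofs are:

- a resolvent estimate and a subsampling estimate for Aldous's test function (section 2);
- a random path which regenerates the tree while its law stays below a constant multiple of $\pi_n$ (section 3.1);
- the conversion of many such paths into a product of switches (sections 3.2 and 3.3);
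- the use of a random permutation, and of one leaf as a clock (section 3.4).

Throughout, $n$ is large and implied constants are absolute.

## 2 The lower bounds

In this section we allow auxiliary variables. The chain $(Z_s)$ lives on a finite set with a positive probability measure $\mu$. The tree is $X_s=\phi(Z_s)$, where $\phi$ maps $\mu$ to $\pi_n$. An update of leaf $i$ is a stochastic matrix which preserves $\mu$ and never changes $\phi(z)-i$. The distance $d(s)$ concerns only the law of $X_s$, maximized over initial states $z$. Unless otherwise indicated we take $Z_0\sim\mu$, so that every $X_s$ is uniform. Norms are $L^2$ norms.

For a branchpoint of a cladogram $\mathbf t$, consider the largest proportion of the leaves lying in one of its three branches. Let $g(\mathbf t)$ be the minimum of this proportion over branchpoints. A centroid shows that $g\le 1/2$. We also write $g$ for $g\circ\phi$. We use two facts from [3, section 2]:

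- moving one leaf changes $g$ by at most $1/n$;
- under $\pi_n$, the law of $g$ converges to a law with a density.

**Lemma 3** *There is an absolute $\varepsilon>0$ such that, for large $n$, the inequality $\|g(X_s)-g(X_0)\|\le\varepsilon$ implies $d(s)\ge1/2$.*

*Proof.* The limit law has no atoms. So for some $\varepsilon>0$ and all large $n$,
$$\pi_n(|g-x|\le2\varepsilon)\le1/4\quad\text{for all real }x.$$
By Chebyshev's inequality, $|g(X_s)-g(X_0)|\le2\varepsilon$ with probability at least $3/4$. The same must hold from some deterministic initial state $z$. Now take $x=g(z)$. ∎

### 2.1 Random scans

Let $P$ be the transition matrix of a random scan. With inner products in $L^2(\mu)$, put
$$\mathcal E(h)=\langle h,(I-P)h\rangle,\qquad b=(P-I)g.$$
We claim that every function $h$ satisfies
$$\langle h,b\rangle\le n^{-1}\sqrt{2\mathcal E(h)}.\tag{1}$$

Let $Q$ be an update of leaf $i$, and let $g_i$ be $g$ minus its average over the current $i$-fibre. Then $|g_i|\le1/n$ and $(Q-I)g=(Q-I)g_i$. The adjoint $Q^*$ is a contraction, so $\|Q^*h-h\|^2\le2\langle h,(I-Q)h\rangle$. Hence
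$$\langle h,(Q-I)g\rangle=\langle Q^*h-h,g_i\rangle\le n^{-1}\sqrt{2\langle h,(I-Q)h\rangle}.$$
Averaging over $Q$ and using Jensen's inequality gives (1).

We next use the resolvent method of Kipnis and Varadhan [12]. Fix $s\ge1$, and let $h$ solve $s^{-1}h+(I-P)h=b$. Taking the inner product with $h$ gives
$$s^{-1}\|h\|^2+\mathcal E(h)\le n^{-1}\sqrt{2\mathcal E(h)}.$$
It follows that $\mathcal E(h)\le2/n^2$ and $\|h\|^2\le s/(2n^2)$.

The function $F=g+h$ satisfies $(P-I)F=h/s$. Therefore
$$M_r=F(Z_r)-F(Z_0)-s^{-1}\sum_{u=0}^{r-1}h(Z_u)$$
is a martingale. Each increment has norm at most
$$\|F(Z_1)-F(Z_0)\|\le n^{-1}+\sqrt{2\mathcal E(h)}\le3/n.$$
Consequently
$$\|g(X_s)-g(X_0)\|\le\|M_s\|+3\|h\|\le6\sqrt s/n.$$
Together with Lemma 3, this proves Theorem 1(a).

### 2.2 Systematic scans

During half a sweep, the leaves which have not moved determine the shape of the tree to within order $n^{-1/2}$.

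**Lemma 4** *If $X$ is uniform on $\mathbf T_n$ and $J$ is a fixed set of at most $n/2$ leaves, then $\|g(X)-g(X-J)\|\le8n^{-1/2}$.*

*Proof.* Put $k=n-|J|$. By symmetry of the labels, it suffices to prove the bound for a fixed tree $\mathbf t$ when $S=[n]\setminus J$ is a uniform $k$-subset.

Draw $\mathbf t$ in the plane and list its leaves in cyclic order. Let $D_j$ be the number of elements of $S$ among the first $j$ leaves, minus $jk/n$. The leaf set $I$ of any branch is a cyclic interval, so
$$\left|\frac{|I\cap S|}{k}-\frac{|I|}{n}\right|\le\frac4n\max_j|D_j|.$$
A branchpoint of $\mathbf t$ which disappears in $\mathbf t-J$ has a branch disjoint from $S$. It therefore has a branch containing at least half of $S$. Since $g\le 1/2$, including such branchpoints does not change the minimum defining $g(\mathbf t-J)$. Thus
$$|g(\mathbf t)-g(\mathbf t-J)|\le\frac4n\max_j|D_j|.$$

The sequence $D_j/(n-j)$, $j<n$, is a martingale, and $ED_j^2\le j/4$. Doob's inequality gives $E\max_{j\le n/2}D_j^2\le2n$. Reading the leaves backwards gives the same bound for $j\ge n/2$. So $E\max_jD_j^2\le4n$. ∎

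Divide the first $s$ updates into stretches of length at most $\lfloor n/2\rfloor$. Let $J$ be the set of leaves updated in one stretch. The trees at its two ends are both uniform, and they agree after $J$ is deleted. By Lemma 4 and the triangle inequality,
$$\|g(X_s)-g(X_0)\|\le\frac{16}{\sqrt n}\left\lceil\frac{s}{\lfloor n/2\rfloor}\right\rceil.\tag{2}$$
Lemma 3 now gives Theorem 1(b).

For uniform $X$, the average of $\|g(\sigma X)-g(X)\|^2$ over all permutations $\sigma$ of $\mathbf T_n$ equals $2\operatorname{var}g(X)$, which is bounded away from zero. By (2), some $\sigma$ requires $\Omega(n^{3/2})$ switches. This is the lower bound in Theorem 2.

## 3 The upper bound

Aldous's coupling waits for a freshly grown subtree to occupy the whole tree. We also regenerate the tree by changing the sizes of its branches, but we drive those sizes steadily, at the speed that (2) allows. Section 3.1 does this with a process that is neither Markov nor exactly stationary. The remaining sections turn that process into updates.

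### 3.1 A path of bounded density

Put $K=\lceil10\sqrt n\rceil$ and $L=Kn$. Let $i_s\in[n]$ be congruent to $s$ modulo $n$.

**Proposition 5** *There are an absolute constant $C_0$ and, for each large $n$, a random sequence $(Y_s,\,0\le s\le L)$ in $\mathbf T_n$ such that*

*(a) $Y_s-i_s=Y_{s-1}-i_s$ for $1\le s\le L$;*

*(b) $Y_0$ and $Y_L$ are independent and uniform;*

*(c) $P(Y_s=\mathbf t)\le C_0/N$ for all $s$ and $\mathbf t$.*

*Proof.* We use the three-branch decomposition of a uniform tree (compare [2]). Add three extra leaves $\alpha_1,\alpha_2,\alpha_3$. In a cladogram on the enlarged leaf set, let $v$ be the branchpoint separating them. Give an ordinary leaf color $j$ if it lies in the branch at $v$ containing $\alpha_j$.

A branch with a prescribed set of $x$ ordinary leaves is a cladogram on those leaves, $\alpha_j$ and $v$. There are $(2x-1)!!$ possibilities, with $(-1)!!=1$. So in a uniform tree, a color word $w\in\{1,2,3\}^n$ with color counts $(x_1,x_2,x_3)$ has probability
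$$p_n(w)=\frac{\prod_j(2x_j-1)!!}{(2n+1)!!}.$$
Given the word, the three branches are independent and uniform. Deleting ordinary leaves preserves both uniformity and colors. Hence any $n$ specified letters of a word with law $p_{2n}$, in any order, have law $p_n$.

*Estimates for color words.* Stirling's formula gives $(2x-1)!!=\Theta((2x/e)^x)$ uniformly in $x\ge0$, where $0^0=1$. Writing $q(x)$ for the probability of the count vector $x$, we obtain
$$p_n(w)=\Theta\Big(n^{-1}\prod_j(x_j/n)^{x_j}\Big),\qquad q(x)=\Theta\Big(n^{-1/2}\prod_j(x_j+1)^{-1/2}\Big).\tag{3}$$
Associate with $w$ the point $\rho(w)=(\sqrt{x_1},\sqrt{x_2},\sqrt{x_3})$ on the sphere $\Sigma\subset\mathbb R^3$ of radius $\sqrt n$. We need three estimates.

First, let $w,w'$ have counts $x,y$, and let $ww'$ be their concatenation. The inequality $\log z\le z-1$ gives
$$\prod_j\Big(\frac{2x_j}{x_j+y_j}\Big)^{x_j}\Big(\frac{2y_j}{x_j+y_j}\Big)^{y_j}\le\exp\sum_j\frac{(x_j-y_j)^2}{x_j+y_j}\le e^{2|\rho(w)-\rho(w')|^2},$$
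omitting colors absent from both words. By (3), the left side has the same order as $np_n(w)p_n(w')/p_{2n}(ww')$. Thus
$$np_n(w)p_n(w')=O(p_{2n}(ww'))\quad\text{if }|\rho(w)-\rho(w')|\le7.\tag{4}$$

Second, uniformly in $u\in\Sigma$,
$$p_n\{w:|\rho(w)-u|\le1\}=O(1/n).\tag{5}$$
To see this, suppose that $|u_3|$ is the largest of the $|u_j|$. The relevant counts have $x_3\ge n/4$. For $j=1,2$, the sum of $(x_j+1)^{-1/2}$ over $|\sqrt{x_j}-u_j|\le1$ is $O(1)$. Now apply (3).

Third, put $u^+=(|u_1|,|u_2|,|u_3|)$. Let $B(u)$ be the set of words $w$ with $|\rho(w)-u^+|\le3$ in which color $j$ is absent whenever $|u_j|\le1$. Then
$$p_n(B(u))=\Omega(1/n).\tag{6}$$
Again suppose that $|u_3|$ is largest. For $j=1,2$, take $x_j=0$ if $|u_j|\le1$. Otherwise let $x_j$ range over the integers in $[(|u_j|-1)^2,u_j^2]$, of which there are at least $|u_j|/2$. In either case the sum of $(x_j+1)^{-1/2}$ is at least $1/3$. The remaining count $x_3=n-x_1-x_2$ lies in $[u_3^2,u_3^2+4|u_3|]$, so $|\sqrt{x_3}-|u_3||\le2$. All words with these counts belong to $B(u)$, and (3) gives (6).

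*The sequence of words.* Let $w^0,w^K$ be independent with law $p_n$. Given these, choose $U_0,U_K$ independently and uniformly from the points of $\Sigma$ within distance 1 of $\rho(w^0),\rho(w^K)$ respectively. Such a cap occupies a fraction $1/(4n)$ of the sphere. By (5), the pair $(U_0,U_K)$ has density $O(1)$ relative to a pair of independent uniform points.

Travel from $U_0$ to $U_K$ along their great circle, taking the shorter arc and making one additional full turn. Let $U_0,U_1,\dots,U_K$ be equally spaced along this route. Its length is at most $3\pi\sqrt n\le K$, so the spacing is at most 1.

If the endpoints were independent and uniform, each $U_k$ would be uniform by rotational invariance. Hence each $U_k$ has density $O(1)$ relative to the uniform law on $\Sigma$. Moreover, a great circle meets every coordinate plane. So for each $j$, some $U_k$ with $0<k<K$ has $j$th coordinate in $[-1,1]$.

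Given all the preceding choices, choose $w^1,\dots,w^{K-1}$ independently, with $w^k$ having law $p_n(\cdot\mid B(U_k))$. Then
$$\text{each color is absent from at least one }w^k.\tag{7}$$

For $0<k<K$, (6) bounds the conditional probability of $w^k=w$ by $O(np_n(w))$. This conditional probability vanishes unless $|U_k^+-\rho(w)|\le3$, an event of probability $O(1/n)$. So $P(w^k=w)=O(p_n(w))$, and this also holds for $k=0,K$.

In each consecutive pair, at least one word has index strictly between $0$ and $K$. Use the conditional bound for that word and the unconditional bound for the other. Since $|\rho(w^{k-1})-\rho(w^k)|\le7$ always, (4) yields
$$P(w^{k-1}=w,\ w^k=w')=O(p_{2n}(ww')).\tag{8}$$

*The sequence of trees.* Given the words, let $\hat Y_0$ be uniform among enlarged trees with color word $w^0$. At step $s=(k-1)n+i$, where $1\le i\le n$, remove leaf $i$ and attach it to a uniform edge of branch number $w^k_i$. Call the result $\hat Y_s$.

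Conditionally on the words, the three branches evolve as independent Markov chains. Each remains uniform on its current leaf set, because deletion and uniform insertion both preserve uniformity. By (7), each branch is at some time a single edge. So $\hat Y_0$ and $\hat Y_L$ are conditionally independent, and are uniform among trees with words $w^0$ and $w^K$ respectively. It follows that they are unconditionally independent and uniform.

The color word of $\hat Y_s$ consists of $n$ specified letters of $w^{k-1}w^k$. By (8), its law is at most a constant times $p_n$. Hence the law of $\hat Y_s$ is at most a constant times the uniform law. Deleting $\alpha_1,\alpha_2,\alpha_3$ gives the required $Y_s$. ∎

### 3.2 Moving three leaves

A *schedule* is a finite sequence of leaf labels. A sequence of updates *follows* a schedule if its $r$th member updates the $r$th leaf of the schedule. We may insert identity updates wherever convenient.

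**Lemma 6** *There is an absolute constant $C_1$ such that, for large $n$ and distinct leaves $a,b,c$, every permutation preserving the $\{a,b,c\}$-fibres is a product of switches following $C_1$ repetitions of the schedule $a,b,c$.*

*Proof.* Switches at the same leaf on different fibres combine into one switch. So we may work in a single fibre $F$, lying over a tree with edge set $E$. Call $G\subset F$ *good* if every permutation supported on $G$ is a product of $O(1)$ switches at $a,b,c$, each supported on $F$. We must show that $F$ is good.

Each of $a,b,c$ *lies over* an edge in $E$, namely the edge to which it is attached after the other two are deleted. Let $G_0$ be the set of trees in which all three lie over distinct edges. Let $G_1$ be the set in which $a$ and $b$ lie over distinct edges.

Orient the edges in $E$. Given $(e_a,e_b,e_c)\in E^3$, attach each leaf directly to its edge, placing leaves which share an edge in the order $a,b,c$ along it. This identifies $E^3$ with a subset of $F$ containing $G_0$. Changing one coordinate moves only the corresponding leaf. By (R), this subset is good, and hence so is $G_0$.

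We enlarge good sets as follows. Suppose that $G$ is good, $B$ is disjoint from $G$, and $|G|\ge2|B|$. Suppose also that some switch $\psi$ exchanges $B$ with a subset of $G$ and fixes everything else. Then $\psi G=(G\cup B)\setminus\psi B$ is good, by conjugation. Any permutation of $G\cup B$ can now be performed in three stages.

1. Permute $G$ so that no point destined for $B$ lies in $\psi B$. There is room, since $|G\setminus\psi B|\ge|B|$.
2. Permute $\psi G$ to bring the points destined for $B$ to their destinations.
3. Permute $G$ to finish.

So $G\cup B$ is good.

The set $G_1$ is a union of $c$-fibres. Each has $2n-5$ elements, of which six are outside $G_0$. A switch at $c$ can exchange these six with elements of $G_0$, so $G_1$ is good. Likewise, each $b$-fibre in $F$ has at most five elements outside $G_1$, so $F$ is good. ∎

### 3.3 Routing a permutation

Let $W_n$ be the concatenation of the schedules of Lemma 6 for the triples $\{i,i+1,i+2\}$, taken modulo $n$, first for $i=1,\dots,n$ and then for $i=n,\dots,1$. Each leaf occurs $O(1)$ times in $W_n$. The next result completes the proof of Theorem 2.

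**Proposition 7** *For large $n$, every permutation of $\mathbf T_n$ is a product of switches following $O(\sqrt n)$ repetitions of $W_n$.*

*Proof.* Put $J_s=\{i_{s+1},i_{s+2}\}$, so that $J_0=J_L=\{1,2\}$. Every $J_s$-fibre has $R=(2n-5)(2n-7)$ elements. Call an involution *sparse* if it moves at most $R/(8C_0)$ points of each $J_0$-fibre.

Every permutation is a product of two involutions. Every involution is in turn a product of $O(1)$ sparse ones. Indeed, put $h=\lfloor R/(16C_0)\rfloor$, and assign its transpositions greedily to classes, allowing at most $h$ transpositions of a class to meet any one $J_0$-fibre. At each stage at most $2R/h=O(1)$ classes are unavailable.

So let $\sigma$ be sparse. We send the two points of each transposition to a common random destination, as in Valiant and Brebner [16], and control congestion by randomized rounding [14].

Independently for each transposition $\{\mathbf t,\mathbf t'\}$ of $\sigma$, choose a uniform tree $\mathbf z$. Choose a path $Y^{\mathbf t}$ with the law in Proposition 5, conditioned to start in the $J_0$-fibre of $\mathbf t$ and to end at $\mathbf z$. Choose $Y^{\mathbf t'}$ similarly, with the same $\mathbf z$. By Proposition 5(b), averaging over $\mathbf z$ leaves each path conditioned only on its initial fibre.

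For a $J_s$-fibre $F$, let $\Lambda(s,F)$ be the number of these paths lying in $F$ at time $s$. Summing over $J_0$-fibres $F'$, we have
$$E\Lambda(s,F)\le\frac R{8C_0}\sum_{F'}P(Y_s\in F\mid Y_0\in F')=\frac N{8C_0}P(Y_s\in F)\le\frac R8.$$
The variable $\Lambda=\Lambda(s,F)$ is a sum of independent variables with values in $\{0,1,2\}$. Therefore
$$Ee^{\Lambda/2}\le e^{(e-1)E\Lambda/2}\le e^{R/8},\qquad P(\Lambda>R)\le e^{-3R/8}.$$
There are $e^{O(n\log n)}$ pairs $(s,F)$, whereas $R\sim4n^2$. So we can fix paths for which every $\Lambda(s,F)\le R$.

For each $s$, we can now choose *distinct* trees $y_s^{\mathbf t}$, one for each point $\mathbf t$ moved by $\sigma$, with $y_s^{\mathbf t}$ in the $J_s$-fibre of $Y_s^{\mathbf t}$. At time zero take $y_0^{\mathbf t}=\mathbf t$. In effect, the next two leaves to be moved serve as temporary storage which keeps the paths apart.

By Proposition 5(a), the trees $y_{s-1}^{\mathbf t}$ and $y_s^{\mathbf t}$ lie in the same $\{i_s,i_{s+1},i_{s+2}\}$-fibre. The injection $y_{s-1}^{\mathbf t}\mapsto y_s^{\mathbf t}$ therefore extends to a permutation $\varphi_s$ of $\mathbf T_n$ preserving these fibres.

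Put $\Phi=\varphi_L\circ\cdots\circ\varphi_1$. It sends the two points of each transposition into a common $J_0$-fibre. Hence $\beta=\Phi\sigma\Phi^{-1}$ preserves the $J_0$-fibres, and so also the $\{1,2,3\}$-fibres. Apply Lemma 6 to the $2L+1$ factors of $\sigma=\Phi^{-1}\beta\Phi$. The resulting switches fit into $2K+1$ repetitions of $W_n$. ∎

### 3.4 From permutations to a Markov chain

Let $H=H_1H_2\cdots H_n$.

**Lemma 8** *For large $n$ there is a permutation matrix $\Pi$ such that every entry of $H\Pi H$ is at least $1/(2N)$.*

*Proof.* We first show that, for an absolute constant $C$,
$$\eta:=\max_{\mathbf t,\mathbf t'}H(\mathbf t,\mathbf t')\le(C/n)^n.\tag{9}$$
Every trajectory $\mathbf t=\mathbf t_0,\dots,\mathbf t_n=\mathbf t'$ of the sweep $H$ has probability $(2n-5)^{-n}$. So it suffices to show that there are $e^{O(n)}$ trajectories with given endpoints.

Encode a trajectory by a tree with old leaves $1,\dots,n$ and new leaves $1',\dots,n'$. Start with $\mathbf t$. At step $i$, keep the old leaf $i$, and insert $i'$ so that the restriction to $\{1',\dots,i',i+1,\dots,n\}$ is a copy of $\mathbf t_i$. This is possible because each edge of a restriction corresponds to a path in the larger tree. The final tree determines the trajectory. Its restrictions to the old and new leaves are $\mathbf t$ and a copy of $\mathbf t'$.

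Draw this tree in the plane, rooted at leaf 1. There are at most $4^{2n}$ unlabeled plane shapes, and at most $2^{2n}$ choices of the old leaves. Each of $\mathbf t,\mathbf t'$ has $2^{n-2}$ plane embeddings. So the old labels and the new labels can each appear in at most $n2^{n-2}$ orders. This proves (9).

Now choose a uniform random permutation $\sigma$ of $\mathbf T_n$, with matrix $\Pi$. (Chatterjee and Diaconis [6] use a random bijection in a similar way to accelerate mixing.) We have
$$(H\Pi H)(\mathbf t,\mathbf t')=\sum_{\mathbf x}H(\mathbf t,\mathbf x)H(\sigma\mathbf x,\mathbf t').$$
This sum has mean $1/N$, and its terms lie in $[0,\eta^2]$. A uniformly permuted list of real numbers is negatively associated, and remains so when its entries are multiplied by nonnegative constants [11]. The usual Chernoff bound therefore applies, giving
$$P\Big((H\Pi H)(\mathbf t,\mathbf t')<\frac1{2N}\Big)\le\exp\Big(-\frac1{8N\eta^2}\Big).$$
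Since $N\le(2n)^n$, (9) gives $N\eta^2\le(2C^2/n)^n$. A union bound over the $N^2$ entries finishes the proof. ∎

Proposition 7 expresses $H\Pi H$ as a product of $O(n^{3/2})$ symmetric updates. These updates vary from one repetition of the schedule to the next. To obtain a single short list, we let one leaf record which repetition is due.

*Proof of Theorem 1(c).* Apply the preceding results with $m=n-1$ leaves, noting that $W_m$ contains $1,\dots,m$ as a subsequence. We obtain matrices $S_0,\dots,S_{\kappa-1}$ on $\mathbf T_m$, where $2\le\kappa=O(\sqrt n)$. Each is a product of symmetric updates following $W_m$, and
$$S_0S_1\cdots S_{\kappa-1}\ge\frac1{2|\mathbf T_m|}\quad\text{entrywise}.\tag{10}$$
Read the subscripts of $S$ modulo $\kappa$.

Choose a multiple $h$ of $\kappa$ in $[m/8,m/4]$. For $0\le r<h$ put
$$a_r=\lfloor m/2\rfloor+3+r,\qquad b_r=3+r.$$
The *middle part* of $W_m$ consists of the schedules for the triples $\{i,i+1,i+2\}$ with $i>\lfloor m/2\rfloor$. It contains no $b_r$, and the rest of $W_m$ contains no $a_r$.

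For $\mathbf t\in\mathbf T_m$ and $j\in[m]$, let $\mathbf t[j]\in\mathbf T_n$ be obtained by attaching leaf $n$ to the edge incident to leaf $j$. Different pairs $(\mathbf t,j)$ give different trees. Our list is as follows.

1. Apply $(1-\kappa^{-1})I+\kappa^{-1}H_n$. Say that a *reset* occurs when the term $H_n$ is used.

2. Go through $W_m$. At each position outside the middle part, update $\mathbf t[a_r]$ by applying to $\mathbf t$ the corresponding factor of $S_r$, keeping leaf $n$ beside $a_r$. Trees not of this form are fixed. In the middle part do the same with $b_r$ in place of $a_r$. Immediately before and after the middle part, apply the switch at $n$ which exchanges $\mathbf t[a_r]$ and $\mathbf t[b_r]$ for all $\mathbf t$ and $r$.

3. Using two switches at $n$, send each $\mathbf t[a_r]$ to $\mathbf t[a_{(r+1)\bmod h}]$, fixing all other trees.

If $j\ne i$, then $\mathbf t[j]-i=(\mathbf t-i)[j]$. So the operation at a position of $W_m$ with label $i$ moves only leaf $i$. It is symmetric, being a direct sum of symmetric matrices. Thus the whole list consists of symmetric updates, with $O(1)$ for each leaf.

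Run through the list $3\kappa$ times, from any initial tree. The probability that there is exactly one reset, and that it occurs in one of the first $\kappa$ passes, is
$$(1-\kappa^{-1})^{3\kappa-1}\ge1/64.$$
Condition on this event and on the time of the reset. For each $r$, the reset places leaf $n$ beside $a_r$ with probability $1/(2n-5)$. The tree on $[m]$ then evolves by $S_r,S_{r+1},\dots$ for at least $2\kappa$ passes. These doubly stochastic matrices include the product (10) as a consecutive block, so their product satisfies the same lower bound. The final index of the clock is a fixed cyclic shift of $r$.

Consequently every tree $\mathbf t[a_r]$ has final probability at least
$$\frac1{64}\cdot\frac1{2n-5}\cdot\frac1{2|\mathbf T_m|}=\frac1{128N}.$$
Such trees form a fraction $h/(2n-5)\ge1/16$ of $\mathbf T_n$. So all rows of the transition matrix for $3\kappa$ passes dominate a common measure of mass at least $2^{-11}$. After $3\kappa j$ passes, the distance from $\pi_n$ is therefore at most $(1-2^{-11})^j$. Each pass has $O(n)$ updates, and hence $\tau=O(\kappa n)=O(n^{3/2})$. ∎

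## 4 Remarks

1. Section 2 uses only two properties of $\pi_n$: it is invariant under relabeling, and $g$ has an atomless limit law. Both lower bounds in Theorem 1 therefore hold for any sequence of target distributions with these properties, when each update preserves the target. The constants then depend on the limit law.

2. The requirement that every update preserve uniformity is essential. Without it, one could draw a uniform target tree in advance and move leaves $4,\dots,n$ in turn, making the restriction to $[i]$ agree with the target when $i$ is moved. This takes $n-3$ moves. The extra factor $\sqrt n$ is the cost of keeping the intermediate trees uniform when the initial tree is uniform.

3. Theorem 1(c) identifies the best possible order, but does not supply a practical sampler. Its updates are specified by tables indexed by $\mathbf T_n$. We do not know whether order $n^{3/2}$ can be attained by efficiently computable updates on $\mathbf T_n$, or by a list containing exactly one update of each leaf.
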